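# Sharp two-sided stability of persistence blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistence block represents a persistence diagram by a linear combination of characteristic functions of squares. Chan, Islambekov, Luchinsky and Sanders bounded the distance between two blocks by a Wasserstein distance between the diagrams. We strengthen their stability theorem to a two-sided estimate. Under natural nondegeneracy assumptions, the lower bound holds whenever the side length has Lipschitz constant less than 2, and this threshold is optimal. For the standard unweighted blocks of diagrams with at most $N$ points, the inverse map is Lipschitz for the $p$-Wasserstein distance, with best constant of order $N^{1/2+1/p}$. With no bound on the number of points or on total persistence, the inverse is uniformly continuous exactly when $p>3$. Its best Hölder exponent is then $\min\{1-\frac2p,\frac23(1-\frac1p)\}$. We also obtain sharp weighted versions, and two-sided estimates for vectorized blocks.

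## 1 Introduction

Persistent homology summarizes the shape of a data set by a *persistence diagram* (PD), a finite multiset of points in the plane. Most learning methods need vectors as input, so PDs are usually mapped into a normed space first. Stability of this map guarantees that nearby diagrams have nearby images. To conclude that diagrams with nearby images are themselves close, one needs an estimate in the opposite direction.

Chan, Islambekov, Luchinsky and Sanders [1] introduced the *persistence block* $\widetilde f(D)$ of a diagram $D$. In birth-persistence coordinates, it places a square of side $\lambda(z)$ and height $f(z)$ at each point $z=(x,y)$ of $D$. The case $f=1$ is the *identification map* $\rho$. Integrating a block against a weight $w$ over the cells of a grid gives the *vectorized persistence block* (VPB). Their stability results [1, Theorems 3.5 and 3.8] bound the distances between the images under $\rho$, and between VPBs, by a multiple of the Wasserstein distance $W_{1/2}$.

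We make these estimates two-sided and determine the optimal exponents. For illustration, take $w=1$ and the length function $\lambda=2\tau y$ used in the experiments of [1], with $0<\tau<1$. For diagrams with at most $N$ points in a fixed rectangle, and for $1\le p\le\infty$, we prove
$$c\,N^{-\frac12-\frac1p}\,W_p(D,D_0)\le\|\rho(D)-\rho(D_0)\|_2\le C\,N^{1-\frac1{2p}}\,W_p(D,D_0)^{1/2}.$$
For arbitrary finite diagrams in the rectangle, we prove
$$W_p(D,D_0)\le C\,\|\rho(D)-\rho(D_0)\|_2^{\theta},\qquad \theta=\begin{cases}1-\frac2p,&3<p\le4,\\[2pt] \frac23\left(1-\frac1p\right),&4\le p\le\infty.\end{cases}$$
Every exponent in these two displays is optimal, and for $p\le3$ there is no uniform modulus of continuity at all.

Section 2 discusses earlier work. Section 3 proves the estimates for general blocks, for the identification map and for VPBs. The main result is Theorem 3.7. Section 4 constructs the examples that show optimality, and Section 5 lists open questions.

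## 2 Related Work

The closest work is [1], whose definitions we use. Its estimates are upper bounds. The upper bounds below are elementary and are included to complete the statements. The $W_{1/2}$ bound is essentially that of [1], and the $W_1$ bound is an instance of the stability theory for linear representations in [2, 3]. Our contribution is the lower bounds and their optimality. We know of no earlier inverse estimate for persistence blocks.

Inverse results are known for other representations. The sliced Wasserstein distance is comparable to $W_1$, with a lower constant that decays quadratically in $N$ [4]. Diagrams with at most $N$ points admit a bi-Lipschitz embedding into Hilbert space [5], and embeddings with explicit distortion functions [6]. Obstructions to bi-Lipschitz embeddings appear in [7]. Without a bound on $N$, persistence landscapes are injective and 1-Lipschitz for suitably adapted Wasserstein distances [8]. Persistence spheres are $W_1$-stable, with an inverse that is continuous at every compactly supported target [9]. None of these results applies to blocks. We do not construct a new embedding, but determine the exact behavior of the existing one.

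Several of our tools have earlier sources. Recovering multiplicities from an alternating sum over four corners is standard in persistence [10]. Matching by sorting and exchanging two matched pairs are standard in optimal transport. Lemma 3.6 is a version for partial matchings of Rio's inequality between the quadratic Wasserstein distance and the Zolotarev distance, which Bołbotowski and Bouchitté [11] proved in all dimensions. Its proof uses the convex envelope argument for Ilmanen's insertion lemma; see [12] and also [11].

## 3 Theory

Let $\Omega=[0,\alpha]\times[0,\beta]$ and $\Omega'=[-\beta,\alpha+\beta]\times[0,2\beta]$, where $\alpha,\beta>0$. Let $P(\Omega)$ be the set of finite multisets of points $z=(x,y)\in\Omega$ with height $y>0$. Let $P_N(\Omega)$ consist of those with at most $N$ points, where $N\ge1$.

A *matching* of $D$ and $D_0$ pairs some points of $D$ with distinct points of $D_0$. A pair $(z,z')$ costs $\|z-z'\|_\infty$, and an unmatched point costs its height. For $1\le p\le\infty$, the distance $W_p=W_p(D,D_0)$ is the least $\ell^p$ norm of the list of costs. As in [1], $W_{1/2}$ is the least sum of their square roots. The distance $W_p$ is nonincreasing in $p\ge1$, and $W_\infty\le\beta$. On $P_N(\Omega)$, Hölder's inequality gives
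$$W_p\le(2N)^{1/p}W_\infty,\qquad W_{1/2}\le(2N)^{1-\frac1{2p}}W_p^{1/2}.\tag{1}$$

We write $Z$ for the disjoint union of $D$ and $D_0$, and set $\varepsilon_z=1$ on $D$ and $\varepsilon_z=-1$ on $D_0$. A subset $S\subseteq Z$ is *balanced* if $\sum_{z\in S}\varepsilon_z=0$.

### 3.1 Persistence Block

A *length function* is a continuous $\lambda:\Omega\to[0,\infty)$ with $\lambda(x,0)=0$ and $0<\lambda(x,y)<2y$ for $y>0$. Let $E(z)\subseteq\Omega'$ be the closed axis-parallel square with center $z$ and side $\lambda(z)$. For $f:\Omega\to\mathbb R$, put
$$\widetilde f(D)=\sum_{z\in D}f(z)\chi_{E(z)},\qquad F=\widetilde f(D)-\widetilde f(D_0).$$
We regard these as functions on $\mathbb R^2$. For a continuous weight $w$ on $\Omega'$, let $d\mu=w\,dA$, and let $\|\cdot\|_q$ be the norm of $L^q(\Omega',\mu)$.

Throughout, we fix $M\ge1$, $\gamma\ge0$ and $0<\tau<1$, and assume
$$\begin{gathered}y^\gamma/M\le w(x,y)\le M,\qquad 1/M\le|f|\le M,\qquad\lambda(x,y)\ge y/M,\\ |f(z)-f(z')|\le M\|z-z'\|_\infty,\qquad|\lambda(z)-\lambda(z')|\le2\tau\|z-z'\|_\infty.\end{gathered}\tag{2}$$
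The weight $x+y$ of [1], extended to $\Omega'$ as $|x|+y$, is covered by $\gamma=1$. The letters $c,C$ denote positive constants depending only on $\alpha,\beta,\gamma,\tau,M$ and $p$.

**Lemma 3.1.** *For all $D,D_0\in P(\Omega)$, we have $\|F\|_1\le CW_1$ and $\|F\|_2\le CW_{1/2}$.*

*Proof.* Let $z,z'\in\Omega$ and $d=\|z-z'\|_\infty$. The coordinates of corresponding sides of $E(z)$ and $E(z')$ differ by at most $2d$, so their symmetric difference has area at most $Cd$. Hence
$$\|f(z)\chi_{E(z)}-f(z')\chi_{E(z')}\|_q^q\le Cd\qquad(q=1,2).$$
Taking $z'=(x,0)$ covers an unmatched point. Now apply the triangle inequality along an optimal matching. ∎

To treat blocks and VPBs together, we prove lower bounds that survive the removal of thin vertical and horizontal bands. For measurable $X,Y\subseteq\mathbb R$, put
$$\nu(X,Y)=\mu\left\{(u,v)\in\Omega':\ u\notin X,\ v\notin Y,\ |F(u,v)|\ge\tfrac1{8M}\right\}.$$
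In particular, $\nu(\emptyset,\emptyset)\le64M^2\|F\|_2^2$.

**Lemma 3.2.** *If $D,D_0\in P_N(\Omega)$ and $X,Y$ have measure at most $\kappa$, then*
$$W_\infty\le C^N\left(\kappa+\nu(X,Y)^{1/(2+\gamma)}\right).$$

*Proof.* Suppose $r=W_\infty>0$, and let $\Lambda=35M/(1-\tau)$. We divide $Z$ into a ground class, whose points have height at most $t$, and clusters of diameter at most $t$. Distances are in the sup-norm.

Start with an empty ground class, singleton clusters, and
$$t=(\Lambda+2)^{-2N}t^*,\qquad t^*=\min\{r/2,\ 1/(16NM^2)\}.$$
If two clusters are within distance $\Lambda t$, merge them. If a cluster has a point of height at most $\Lambda t$, move it into the ground class. After each such step, multiply $t$ by $\Lambda+2$.

There are at most $2N$ steps. At the end, $t\le t^*$ and $r\le C^Nt$. Distinct clusters are more than $\Lambda t$ apart, and their points have height greater than $\Lambda t$. Some cluster is unbalanced, since otherwise $W_\infty\le t<r$.

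For $\sigma\in\{\pm1\}^2$, let $T_\sigma z=z+\sigma\lambda(z)/2$ be the corresponding corner of $E(z)$. By (2),
$$(1-\tau)\|z-z'\|_\infty\le\|T_\sigma z-T_\sigma z'\|_\infty\le2\|z-z'\|_\infty.$$
Among the points of unbalanced clusters, choose $z^*$ maximizing $x+y+\lambda(z)$. Put $\zeta=(\zeta_1,\zeta_2)=T_{(1,1)}z^*$, and call a corner *near* if it is within $17t$ of $\zeta$. We have three facts.

- Corners of ground points have height at most $2t$, so they are not near.
- For each $\sigma$, the near corners of type $\sigma$ come from at most one cluster, because $(1-\tau)\Lambda>34$. For $\sigma=(1,1)$ this is the cluster of $z^*$, and all its corners of that type are within $2t$ of $\zeta$.
- For $\sigma\ne(1,1)$, that cluster is balanced. Indeed, if $z$ lies in an unbalanced cluster, the coordinate sum of $T_\sigma z$ is at most $x+y\le\zeta_1+\zeta_2-\lambda(z)<\zeta_1+\zeta_2-34t$.

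For each $\sigma\ne(1,1)$, the distances from $\zeta$ to the $\sigma$-corners of that balanced cluster lie in an interval of length $2t$. Such an interval meets at most one of the four intervals $[a,a+t]$, $a\in\{4t,8t,12t,16t\}$. Fix a value of $a$ avoided by all three.

For almost all $u_\pm\in\zeta_1\pm[a,a+t]$ and $v_\pm\in\zeta_2\pm[a,a+t]$,
$$F(u_+,v_+)-F(u_+,v_-)-F(u_-,v_+)+F(u_-,v_-)=\sum\sigma_1\sigma_2\,\varepsilon_zf(z),\tag{3}$$
where the sum runs over the pairs $(z,\sigma)$ with $T_\sigma z\in(u_-,u_+)\times(v_-,v_+)$. By the choice of $a$, it consists of one whole unbalanced cluster and at most three whole balanced clusters.

Replacing $f$ on a cluster by one of its values there changes that cluster's contribution by at most $2NMt$. So (3) has absolute value at least $1/M-8NMt\ge1/(2M)$. One of the four values of $|F|$ is therefore at least $1/(8M)$.

If $\kappa\ge t/2$, the lemma follows from $r\le C^Nt$. Otherwise, choose $u_\pm,v_\pm$ independently and uniformly from their intervals with $X$, respectively $Y$, removed. Each remaining set has measure at least $t/2$. One of the four events $|F(u_\pm,v_\pm)|\ge1/(8M)$ has probability at least $1/4$, and $v_\pm\ge t$. Thus $\nu(X,Y)\ge t^{2+\gamma}/(16M)$, which proves the lemma. ∎

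**Theorem 3.3.** *Under (2), the map $\widetilde f$ is injective on $P(\Omega)$, and for $D,D_0\in P_N(\Omega)$,*
$$C^{-N}W_\infty(D,D_0)^{1+\gamma/2}\le\|\widetilde f(D)-\widetilde f(D_0)\|_2\le C\,W_{1/2}(D,D_0).$$
*Injectivity can fail, even for $f=w=1$, if the Lipschitz constant $2\tau$ in (2) is replaced by $2$.*

*Proof.* The inequalities follow from Lemma 3.1 and from Lemma 3.2 with $X=Y=\emptyset$. They imply injectivity.

For the last assertion, let $z_0$ be the center of $\Omega$, let $a=\min\{\alpha,\beta\}/8$, and put
$$\lambda(z)=\min\bigl\{y,\ \max\{2a,\ 4a-2\|z-z_0\|_\infty\}\bigr\}.$$
This length function is 2-Lipschitz and is at least $2ay/\beta$. The square $E(z_0)$ has side $4a$ and is tiled by the four squares $E(z_0+(\pm a,\pm a))$ of side $2a$. Two different diagrams thus have the same block almost everywhere. ∎

### 3.2 Identification Map

In this subsection $f=1$ and $\lambda(x,y)=2\tau y$. Then $F=\rho(D)-\rho(D_0)$ takes integer values, so
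$$\|F\|_1\le\|F\|_2^2.\tag{4}$$
We will match the diagrams one horizontal strip at a time. For $z=(x,y)$, let $I_z=[x-\tau y,x+\tau y]$. For $t>0$ and $S\subseteq Z$, define
$$H(u,t)=\sum_{z\in Z,\ y>t}\varepsilon_z\chi_{I_z}(u),\qquad\Delta_S(a)=\sum_{z\in S,\ x>a}\varepsilon_z.$$

**Lemma 3.4.** *Let $Q=(1+\tau)/(1-\tau)$. For all $t$ outside a countable set and all $u$,*
$$H(u,t)=\sum_{k\ge0}F\bigl(u,(1+\tau)Q^kt\bigr).\tag{5}$$
*Consequently, $\int_0^\infty\!\int_{\mathbb R}|H(u,t)|^q\,t^\gamma\,du\,dt\le C\|F\|_q^q$ for $q=1,2$.*

*Proof.* The square $E(z)$ meets the horizontal line at height $(1+\tau)t$ exactly when $t\le y\le Qt$. Hence $F(u,(1+\tau)t)=H(u,t)-H(u,Qt)$, unless $t$ is the height of a point of $Z$. Telescoping gives (5).

By a change of variables, the $k$th term of (5) has norm at most $CQ^{-k(1+\gamma)/q}\|F\|_q$ in $L^q(t^\gamma\,du\,dt)$. These bounds are summable. ∎

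The next lemma replaces the exponential constant of Lemma 3.2 by a power of $N$.

**Lemma 3.5.** *If $D,D_0\in P_N(\Omega)$ and $X,Y$ have measure at most $\kappa$, then*
$$W_\infty\le C\left(N\kappa+\bigl(N\nu(X,Y)\bigr)^{1/(2+\gamma)}\right).$$

*Proof.* Write $\nu=\nu(X,Y)$, and let $r>A\bigl(N\kappa+(N\nu)^{1/(2+\gamma)}\bigr)$, where $A$ is a large constant. It suffices to show $W_\infty\le2r$. Put $\delta=\tau r/(32N)$.

Let $Y^*$ be the set of $t>0$ for which (5) fails or some $(1+\tau)Q^kt$ lies in $Y$. It has measure at most $C\kappa$. Let $e(t)$ be the measure of $\{u\notin X:H(u,t)\ne0\}$. By (5) and a change of variables,
$$\int_{(0,\infty)\setminus Y^*}e(t)\,t^\gamma\,dt\le C\nu.$$
For large $A$, we have $\kappa\le\tau r/4$, and $Y^*$ has measure at most $\delta/2$. For every $j\ge0$ we can therefore choose $t_j\in[r+j\delta,r+(j+1)\delta)$ with
$$e(t_j)\le\frac{2C\nu}{\delta r^\gamma}\le\frac{\tau r}8.$$
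Leave the points of height at most $t_0\le2r$ unmatched.

Fix $j$, and put $S=\{z\in Z:t_j<y\le t_{j+1}\}$, $s=\tau t_j$ and
$$G=\sum_{z\in S}\varepsilon_z\chi_{[x-s,\,x+s)}.$$
The function $G$ differs from $H(\cdot,t_j)-H(\cdot,t_{j+1})$ on a set of measure at most $2N\cdot4\delta=\tau r/4$. Hence $\{G\ne0\}$ has measure at most $3\tau r/4$.

The interval $[x-s,x+s)$ contains exactly one of the points $a+(2k+1)s$, $k\ge0$, if $x>a$, and none otherwise. Thus
$$\Delta_S(a)=\sum_{k\ge0}G\bigl(a+(2k+1)s\bigr).$$
The translates of an interval of length $\tau r$ by the numbers $(2k+1)s$ are disjoint. It follows that $\Delta_S$ has a zero in every open interval of length $\tau r$.

Taking an interval to the left of $0$ shows that $S$ is balanced. List the abscissas of $S\cap D$ as $x_1\ge x_2\ge\cdots$ and those of $S\cap D_0$ as $x_1'\ge x_2'\ge\cdots$, and match the points in this order. Since $\Delta_S$ has no zero strictly between $x_i$ and $x_i'$, we get $|x_i-x_i'|<\tau r$. The heights differ by at most $2\delta$. So every pair costs at most $r$. ∎

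To remove $N$ altogether, we use duality. Let $|\cdot|$ be the Euclidean norm. For $S\subseteq Z$ and $b>0$, let $T_b(S)$ be the minimum, over matchings of $S\cap D$ and $S\cap D_0$, of
$$\sum_{\text{pairs}}|z-z'|^2+b^2\cdot\#\{\text{unmatched points}\}.$$

**Lemma 3.6.** *There is a smooth function $\varphi$ on $\mathbb R^2$ with $|\varphi|\le b^2$, $|\nabla\varphi|\le4b$ and $\|\nabla^2\varphi\|_{\rm op}\le4$ such that*
$$T_b(S)\le2\sum_{z\in S}\varepsilon_z\varphi(z).$$

*Proof.* We may assume $T_b(S)>0$. We use linear programming duality and the integrality of the bipartite matching polytope. They give numbers $a_z\le b^2$ with $\sum_{z\in S}a_z=T_b(S)$ and $a_z+a_{z'}\le|z-z'|^2$ for $z\in S\cap D$, $z'\in S\cap D_0$. Define
$$\varphi^-(\zeta)=\max\Bigl\{-b^2,\ \max_{z\in S\cap D}\bigl(a_z-2|\zeta-z|^2\bigr)\Bigr\},$$
$$\varphi^+(\zeta)=\min\Bigl\{b^2,\ \min_{z'\in S\cap D_0}\bigl(-a_{z'}+2|\zeta-z'|^2\bigr)\Bigr\}.$$
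Since $|z-z'|^2\le2|\zeta-z|^2+2|\zeta-z'|^2$, we have $\varphi^-\le\varphi^+$. Moreover, $\varphi^-+2|\zeta|^2$ is convex and $\varphi^+-2|\zeta|^2$ is concave.

Let $\Phi$ be the largest convex function below $\varphi^++2|\zeta|^2$. Then $\Phi\ge\varphi^-+2|\zeta|^2$. For each $e\in\mathbb R^2$, the concavity just noted shows that the convex function
$$\tfrac12\bigl(\Phi(\zeta+e)+\Phi(\zeta-e)\bigr)-4|e|^2$$
lies below $\varphi^++2|\zeta|^2$, and hence below $\Phi$. So $\varphi_0=\Phi-2|\zeta|^2$ satisfies
$$\varphi^-\le\varphi_0\le\varphi^+,\qquad|\varphi_0(\zeta+e)+\varphi_0(\zeta-e)-2\varphi_0(\zeta)|\le4|e|^2.$$
In particular, $|\varphi_0|\le b^2$ and $\sum_{z\in S}\varepsilon_z\varphi_0(z)\ge T_b(S)$. Take for $\varphi$ a sufficiently fine mollification of $\varphi_0$. The gradient bound follows from the other two bounds and Taylor's formula with step $b$. ∎

We can now state the main theorem. Put
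$$\theta=\min\left\{\frac2{2+\gamma}\Bigl(1-\frac2p\Bigr),\ \frac2{3+\gamma}\Bigl(1-\frac1p\Bigr)\right\}.$$
The first entry is the minimum for $p\le4+\gamma$, and the second for $p\ge4+\gamma$.

**Theorem 3.7.** *Let $\lambda=2\tau y$ with $0<\tau<1$, let $y^\gamma/M\le w\le M$ on $\Omega'$, and let $1\le p\le\infty$.*

1. *For all $D,D_0\in P_N(\Omega)$,*
$$\frac c{\sqrt N}\left(\frac{W_p(D,D_0)}{N^{1/p}}\right)^{1+\gamma/2}\le\|\rho(D)-\rho(D_0)\|_2\le C\,N^{1-\frac1{2p}}\,W_p(D,D_0)^{1/2}.$$
2. *If $p>3+\gamma/2$, then for all $D,D_0\in P(\Omega)$,*
$$W_p(D,D_0)\le C\,\|\rho(D)-\rho(D_0)\|_2^{\theta}.$$
*If $p\ge4+\gamma$, then even $W_p(D,D_0)\le C\,\|\rho(D)-\rho(D_0)\|_1^{\theta/2}$.*
3. *Suppose also that $w\le My^\gamma$. For every $N\ge17$, each inequality in Statement 1 is attained up to a constant factor by pairs with arbitrarily small $W_p>0$. The exponent $\theta$ in Statement 2 cannot be increased. If $p\le3+\gamma/2$, there is a sequence of pairs with $\|\rho(D)-\rho(D_0)\|_2\to0$ and $W_p(D,D_0)\to\infty$.*

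*Proof.* Statement 1 follows from (1), Lemma 3.1, and Lemma 3.5 with $X=Y=\emptyset$. Statement 3 is proved in Section 4. We prove Statement 2. By Statement 1, we may assume $\|F\|_1>0$.

If $p\ge4+\gamma$, put $R=A\|F\|_1^{1/(3+\gamma)}$, where the constant $A$ is fixed in Claim 2. Otherwise put $R=\beta$. Divide $(0,\infty)$ into the windows
$$\dots,\ (R/4,R/2],\ (R/2,R],\ (R,2R],\ (2R,3R],\ (3R,4R],\ \dots$$
By Markov's inequality, each window $U$ contains a level $t$ such that, for both $q=1$ and $q=2$,
$$\int|H(u,t)|^q\,du\le\frac3{|U|}\int_U\!\int|H(u,v)|^q\,du\,dv.\tag{6}$$

Consecutive windows $U,U'$, with levels $t<t'$, determine a *strip* $S=\{z\in Z:t<y\le t'\}$ of *scale* $\ell=|U|$. The strips partition $Z$, and we consider only nonempty ones. They satisfy
$$\ell\le t<\beta,\qquad t'-t\le3\ell,\qquad\ell\le R.$$
Call $S$ *low* if $U\subseteq(0,R]$; then $[t,t']\subseteq[\ell,4\ell]$. Otherwise call $S$ *high*; then $\ell=R$. There are no high strips when $R=\beta$.

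Let $H_q(S)$ be the unweighted $L^q$ norm of $H$ on $\mathbb R\times(U\cup U')$. Each window is used at most twice, so Lemma 3.4 gives
$$\sum_S\ell^\gamma H_q(S)^q\le C\|F\|_q^q\qquad(q=1,2).\tag{7}$$

*Claim 1. Let $\varphi$ be smooth and vanish for $x\le-\beta$. Put $K=\lceil(\alpha+\beta)/(2\tau\ell)\rceil\le C/\ell$, $c_k=(2k+1)\tau$, and*
$$g(u,v)=\sum_{k=0}^{K-1}\varphi_x(u-c_kv,v).$$
*Then for $q=1,2$, with conjugate exponent $q'$,*
$$\Bigl|\sum_{z\in S}\varepsilon_z\varphi(z)\Bigr|\le CH_q(S)\Bigl(\ell^{-1/q}\|g(\cdot,t)\|_{L^{q'}(\mathbb R)}+\|g_v\|_{L^{q'}(\mathbb R\times[t,t'])}\Bigr).$$

*Proof of Claim 1.* For $z\in S$, the sum telescopes to
$$\int_{I_z}g(u,y)\,du=\varphi(x,y)-\varphi(x-2K\tau y,y)=\varphi(z).$$
Write $g(u,y)=g(u,t)+\int_t^yg_v(u,v)\,dv$ and sum over $S$. This gives
$$\sum_{z\in S}\varepsilon_z\varphi(z)=\int g(u,t)\bigl[H(u,t)-H(u,t')\bigr]du+\int_t^{t'}\!\!\int g_v(u,v)\bigl[H(u,v)-H(u,t')\bigr]du\,dv.$$
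By (6), the first bracket has $L^q$ norm at most $C\ell^{-1/q}H_q(S)$. The second has $L^q$ norm at most $CH_q(S)$ on $\mathbb R\times[t,t']$. Hölder's inequality proves the claim. □

We will use the formula
$$g_v(u,v)=\sum_{k=0}^{K-1}(\varphi_{xy}-c_k\varphi_{xx})(u-c_kv,v).\tag{8}$$
Put $b=\ell$ for a low strip and $b=\alpha+\beta$ for a high strip. Write $T(S)=T_b(S)$, and fix in each strip a matching that attains $T(S)$.

*Claim 2. If $A$ is large enough, every cost in this matching is at most $7\ell$, and the sum of the squared costs is at most $16\,T(S)$.*

*Proof of Claim 2.* In a low strip, optimality gives $|z-z'|^2\le2\ell^2$ for each pair, and each unmatched point has height at most $4\ell$. Both assertions follow.

Let $S$ be high. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $a\ge-\beta$, take $\varphi(x,y)=\vartheta((x-a)/(\tau R))$. For fixed $v\ge t$, the summands of $g(\cdot,v)$ have disjoint supports, and so do those of (8). Hence $|g|\le C/R$ and $|g_v|\le CK/R^2\le C/R^3$ there.

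Since $R<\beta$, Claim 1 and (7) yield
$$\Bigl|\int\Delta_S\,\varphi_x\,dx\Bigr|=\Bigl|\sum_{z\in S}\varepsilon_z\varphi(z)\Bigr|\le\frac{CH_1(S)}{R^3}\le\frac{C\|F\|_1}{R^{3+\gamma}}=\frac C{A^{3+\gamma}},$$
where $C$ does not depend on $A$. Fix $A$ so that the right side is less than $1$.

The integral on the left is a weighted average of the integer-valued function $\Delta_S$ over $(a,a+\tau R)$. So $\Delta_S$ takes a value $\le0$ and a value $\ge0$ on each such interval. The case $a=-\beta$ shows that $S$ is balanced. Since $b$ exceeds the diameter of $\Omega$, the optimal matching then leaves no point unmatched. This gives the second assertion.

Suppose that a pair $z\in D$, $z'\in D_0$ has $x-x'>7R$. Choose $a'\in(x'+3R,x'+4R)$ with $\Delta_S(a')\le0$. This pair contributes $1$ to $\Delta_S(a')$, so another pair $z_1\in D$, $z_1'\in D_0$ has $x_1\le a'<x_1'$. Then $x-x_1>3R$ and $x_1'-x'>3R$, while heights in $S$ differ by at most $3R$. Hence $\langle z-z_1,z'-z_1'\rangle<0$.

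Exchanging the two partners changes the quadratic cost by $2\langle z-z_1,z'-z_1'\rangle$, which contradicts optimality. The case $x'-x>7R$ is symmetric. □

*Claim 3. Every strip satisfies $T(S)\le C\ell^{-2}H_1(S)$. Every low strip also satisfies $T(S)\le C\ell^{-1}H_2(S)$.*

*Proof of Claim 3.* Take $\varphi$ from Lemma 3.6. Multiply it by a fixed smooth function of $x$ that equals $1$ on $[0,\alpha]$ and is supported in $[-\beta,\alpha+\beta]$. Since $b\le\alpha+\beta$, the product, still called $\varphi$, satisfies
$$|\varphi|\le Cb^2,\qquad|\nabla\varphi|\le Cb,\qquad\|\nabla^2\varphi\|_{\rm op}\le C.\tag{9}$$
Thus $|g|\le CKb\le C/\ell$ and $|g_v|\le CK^2\le C/\ell^2$. Claim 1 with $q=1$ gives the first bound.

For a low strip, multiply also by a cutoff in $y$ at scale $\ell$, equal to $1$ on $[\ell,4\ell]$ and supported in $[0,5\ell]$. Since $b=\ell$, the bounds (9) persist. Put $\psi=\varphi_x$. Its support has area at most $C\ell$. With unweighted norms,
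$$\|\nabla\psi\|_{L^2}\le C\ell^{1/2},\qquad\|g(\cdot,t)\|_{L^2}\le CK\ell\le C.$$
The terms $\varphi_{xy}$ in (8) have total $L^2$ norm at most $K\|\nabla\psi\|_{L^2}$.

The remaining terms are almost orthogonal. The Fourier transform of $\psi_x(u-c_kv,v)$ at $(\xi,\omega)$ is $i\xi\widehat\psi(\xi,\omega_k)$, where $\omega_k=\omega+c_k\xi$. For $\xi\ne0$, the Cauchy–Schwarz inequality gives
$$\Bigl|\sum_kc_k\xi\,\widehat\psi(\xi,\omega_k)\Bigr|^2\le\Bigl(\sum_k\frac1{1+(\omega/\xi+c_k)^2}\Bigr)\sum_kc_k^2(\xi^2+\omega_k^2)\,|\widehat\psi(\xi,\omega_k)|^2.$$
The first factor is at most $C$, because the $c_k$ are spaced $2\tau$ apart. Also $\sum_kc_k^2\le CK^3$. Integrating and using Plancherel's theorem, we obtain
$$\|g_v\|_{L^2(\mathbb R^2)}\le CK^{3/2}\|\nabla\psi\|_{L^2}\le C/\ell.$$
Claim 1 with $q=2$ gives the second bound. □

We now combine the matchings of all strips. By Claim 2, $W_\infty\le7R$, and for finite $p\ge2$,
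$$W_p^p\le C\sum_S\ell^{p-2}\,T(S).\tag{10}$$
If $4+\gamma\le p<\infty$, then Claim 3, (7) and $\ell\le R$ give
$$W_p^p\le CR^{p-4-\gamma}\sum_S\ell^\gamma H_1(S)\le C\|F\|_1^{(p-1)/(3+\gamma)}.$$
Together with $W_\infty\le7R$, this proves $W_p\le C\|F\|_1^{\theta/2}$ for $4+\gamma\le p\le\infty$. The $L^2$ estimate in this range follows from (4).

Finally, let $3+\gamma/2<p<4+\gamma$, and write $\eta=\|F\|_2$. All strips are low, and there is at most one for each scale $\ell=2^{-j}\beta$. By (10), Claim 3 and (7),
$$W_p^p\le C\sum_\ell\min\bigl\{\ell^{\,p-3-\gamma/2}\,\eta,\ \ell^{\,p-4-\gamma}\,\eta^2\bigr\}.$$
The first power of $\ell$ is positive and the second is negative. Use the first entry for $\ell\le\eta^{2/(2+\gamma)}$ and the second otherwise. Both geometric series are at most $C\eta^{2(p-2)/(2+\gamma)}=C\eta^{p\theta}$. This proves Statement 2. ∎

Taking $p=4+\gamma$ and $p=\infty$, and using Lemma 3.1, we obtain a two-sided estimate in which $N$ does not appear.

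**Corollary 3.8.** *Under the hypotheses of Theorem 3.7, all $D,D_0\in P(\Omega)$ satisfy*
$$c\max\bigl\{W_\infty^{3+\gamma},\ W_{4+\gamma}^{4+\gamma}\bigr\}\le\|\rho(D)-\rho(D_0)\|_1\le CW_1.$$

### 3.3 Vectorization

We return to general $f$ and $\lambda$ satisfying (2). Let $\mathcal P$ be a partition of $\Omega'$ by horizontal and vertical lines into cells $S_1,\dots,S_n$ with sides at most $h$. The cells need not be congruent. The VPB of $D$ is
$$\widetilde f_{\mathcal P}(D)=\Bigl(\int_{S_i}\widetilde f(D)\,d\mu\Bigr)_{i=1}^n.$$
Let $V$ be the $\ell^1$ distance between $\widetilde f_{\mathcal P}(D)$ and $\widetilde f_{\mathcal P}(D_0)$. Their Euclidean distance lies between $V/\sqrt n$ and $V$.

**Theorem 3.9.** *Under (2), the following hold with constants independent of $\mathcal P$.*

1. *On $P(\Omega)$, we have $V\le CW_1$. On $P_N(\Omega)$, we have $W_\infty\le C^N\bigl(h+V^{1/(2+\gamma)}\bigr)$.*
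2. *If $f=1$ and $\lambda=2\tau y$, then on $P_N(\Omega)$,*
$$W_\infty\le C\bigl(N^2h+(NV)^{1/(2+\gamma)}\bigr).$$
3. *If $f=1$, $\lambda=2\tau y$ and $4+\gamma\le p\le\infty$, then on $P(\Omega)$,*
$$W_p\le C\Bigl(V+h\sum_{(x,y)\in Z}y\Bigr)^{\theta/2}.$$

*Proof.* We have $V\le\|F\|_1\le CW_1$ by Lemma 3.1.

Let $X$ be the union of the grid intervals on the first axis whose interiors contain the abscissa of a vertical side of some $E(z)$, $z\in Z$. Define $Y$ in the same way from the horizontal sides. On $P_N(\Omega)$, both sets have measure at most $4Nh$. On every cell outside these bands, $F$ is constant almost everywhere. Hence $\nu(X,Y)\le8MV$. Lemmas 3.2 and 3.5 now give Statements 1 and 2.

For Statement 3, let $\Pi$ replace a function by its $\mu$-average on each cell, so that $\|\Pi F\|_1=V$. A cell contained in $E(z)$ contributes nothing to $\|\chi_{E(z)}-\Pi\chi_{E(z)}\|_1$. Any other cell $S_i$ contributes at most $2\mu(S_i\cap E(z))$, and this intersection lies within $h$ of the boundary of $E(z)$. Therefore
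$$\|\chi_{E(z)}-\Pi\chi_{E(z)}\|_1\le8M\lambda(z)h.$$
Summing over $Z$ gives $\|F\|_1\le V+Ch\sum_Zy$. Now apply Statement 2 of Theorem 3.7. ∎

Since $W_1\le\sqrt{\alpha+\beta}\,W_{1/2}$, Statement 1 implies the $W_{1/2}$-stability of VPBs. A term of order $h$ cannot be removed from the inverse estimates. Indeed, if $f=w=1$ and $\lambda=2\tau y$, a square of side $h/4$ can slide horizontally inside a column of width $h$ without changing the VPB.

## 4 Examples

This section proves Statement 3 of Theorem 3.7. Thus $f=1$, $\lambda=2\tau y$, and $w$ is comparable to $y^\gamma$.

### 4.1 Two rows of squares

Let $n$ be a positive multiple of $8$, and let $J$ be an integer with $1\le J\le n/8$. Let $0<b\le\min\{\alpha/(2n),2\tau\beta\}$, and put $a=nb/(n+1)$. We measure abscissas from $\alpha/2$. With $k$ ranging over the integers, define
$$\mathcal A=\left\{\left(ka,\tfrac a{2\tau}\right):|k|\le\tfrac n2\right\},\qquad\mathcal B=\left\{\left((k+\tfrac12)b,\tfrac b{2\tau}\right):-\tfrac n2\le k<\tfrac n2\right\}.$$
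The $n+1$ squares of $\mathcal A$ tile a rectangle $I\times I^a$, and the $n$ squares of $\mathcal B$ tile a rectangle $I\times I^b$. The base $I=[-nb/2,nb/2]$ is the same for both. The symmetric difference of $I^a$ and $I^b$ has length at most $b/(\tau n)$.

Writing $+$ for horizontal translation, form the multiset unions
$$D=\bigcup_{j=0}^{J-1}(\mathcal A+jb)\cup\bigl(\mathcal B+(j+\tfrac12)b\bigr),\qquad D_0=\bigcup_{j=0}^{J-1}(\mathcal B+jb)\cup\bigl(\mathcal A+(j+\tfrac12)b\bigr).$$
Each has $J(2n+1)$ points, all in $\Omega$. Almost everywhere,
$$F(u,v)=\bigl(\chi_{I^a}(v)-\chi_{I^b}(v)\bigr)\sum_{j=0}^{J-1}\Bigl[\chi_I(u-jb)-\chi_I\bigl(u-(j+\tfrac12)b\bigr)\Bigr].$$
The brackets take the values $0,\pm1$ and have disjoint supports of measure $b$. Hence $\|F\|_2^2\le CJb^{2+\gamma}/n$.

Call the points $(ib,b/(2\tau))$ with $i\in\mathbb Z$, $|i|\le n/8$, *marked*. Each occurs $J$ times in $D$. Each is at distance at least $b/4$ from the axis. It is also at distance at least $b/4$ from $D_0$, for the following reasons.

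- The abscissas of $\mathcal B+jb$ lie in $b/2+b\mathbb Z$.
- If $|k|\le(n+1)/4$, the abscissa $ka+(j+\frac12)b$ is within $b/4$ of $b/2+b\mathbb Z$.
- If $|k|>(n+1)/4$, that abscissa has absolute value at least $nb/4-(J-\frac12)b\ge nb/8+b/2$.

So every matching has at least $Jn/4$ costs of size at least $b/4$. Repeating every point of both diagrams $m$ times gives a pair with
$$W_p\ge c\,(mJn)^{1/p}\,b,\qquad\|F\|_2^2\le C\,m^2J\,b^{2+\gamma}/n.\tag{11}$$

### 4.2 Optimality of the exponents

For the lower bound in Statement 1, take $m=J=1$ and $n=8\lfloor(N-1)/16\rfloor$. The diagrams lie in $P_N(\Omega)$. By (11),
$$\|F\|_2\le CN^{-1/2}\bigl(N^{-1/p}W_p\bigr)^{1+\gamma/2},$$
and $W_p\to0$ as $b\to0$.

For the upper bound, take $N$ copies of the center of $\Omega$ and translate them horizontally by a small $d>0$. Then $W_p\le N^{1/p}d$ and $\|F\|_2\ge cN\sqrt d$.

For Statement 2, take $m=1$ and $b=\alpha/(2n)$, and let $n\to\infty$. By (11),
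$$\begin{aligned}J=1:&\qquad W_p\ge c\,b^{1-1/p},&&\|F\|_2^2\le Cb^{3+\gamma};\\ J=n/8:&\qquad W_p\ge c\,b^{1-2/p},&&\|F\|_2^2\le Cb^{2+\gamma}.\end{aligned}$$
An admissible exponent therefore exceeds neither entry in the definition of $\theta$. By (4), the exponent $\theta/2$ in the $L^1$ estimate is optimal as well.

### 4.3 Failure for $p\le3+\gamma/2$

Since $W_p$ is nonincreasing in $p$, it suffices to treat $p=3+\gamma/2$. Fix an integer $L\ge1$. Choose multiples $n_1,\dots,n_L$ of $8$ with $n_{i+1}\ge3Qn_i$, and put $b_i=\alpha/(2n_i)$. Take $n_1$ so large that $b_1\le2\tau\beta$ and $b_1^{1+\gamma/2}\le L^{-3/4}$. Then there are positive integers $m_i$ with
$$L^{-3/4}\le m_ib_i^{1+\gamma/2}\le2L^{-3/4}.$$

Form the union of the $L$ pairs of Section 4.1 with parameters $(n,J,b,m)=(n_i,n_i/8,b_i,m_i)$. Squares from different pairs occupy disjoint ranges of heights. The marked points of the $i$th pair are at vertical distance at least $b_i/4$ from all points of the other pairs. Since $p-2=1+\gamma/2$, we obtain
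$$\|F\|_2^2\le C\sum_im_i^2b_i^{2+\gamma}\le CL^{-1/2},\qquad W_p^p\ge c\sum_im_in_i^2b_i^p\ge cL^{1/4}.$$
Letting $L\to\infty$ completes the proof of Theorem 3.7. ∎

## 5 Conclusion and future work

Under (2), a persistence block determines its diagram in a stable way. For the standard length function and weights comparable to a power of persistence, we found the optimal dependence on the number of points, the exact range of $p$ in which this dependence can be removed, and the optimal Hölder exponent in that range. VPBs satisfy corresponding inverse estimates, up to an error controlled by the mesh of the grid.

We do not know whether the factor $C^N$ in Theorem 3.3 can be made polynomial for all admissible $f$ and $\lambda$, or whether the term $N^2h$ in Theorem 3.9 is optimal in $N$. Our lower bounds integrate over $\Omega'$, which contains every square in full. Blocks truncated to $\Omega$ are not covered.
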